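\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\hX}{\widehat X}
\newcommand{\hx}{\widehat x}
\newcommand{\hQ}{\widehat Q_N}
\newcommand{\hth}{\widehat\theta^N}

\begin{document}
\title{Sharp Rates for Quantization based Importance Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Frikha and Sagna approximate the optimal translation in importance sampling by minimizing a quantized variance. For convex Lipschitz payoffs they bound the error by $O(e_N^\alpha)$, where $e_N$ is the $N$-point quantization error and $\alpha\le1$ is the H\"older exponent of the score of the density. We show that under their assumptions the error is $o(e_N)$, and that this is best possible. For smoother densities the error is $O(e_N^2)$, even if the payoff has kinks and grows exponentially.

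For a Gaussian vector in a Hilbert space, of finite or infinite dimension, we construct an $N$-point quantizer whose error is at most a dimension-free constant times $e_{N^2}$, the quantization error for $N^2$ points. Up to an absolute constant, no deterministic algorithm using $N$ values of a convex payoff does better in the worst case.
\end{abstract}

\section*{Introduction}
Let $X$ have a positive density $p$ on $\R^d$, and suppose that $\E[F(X)]$ is to be computed by Monte Carlo simulation. Importance sampling by translation replaces $F(X)$ with $F(X+\theta)p(X+\theta)/p(X)$. This variable has the same mean, and its second moment is
\begin{equation}\label{Q}
Q(\theta)=\E\Big[F^2(X)\frac{p(X)}{p(X-\theta)}\Big].
\end{equation}
The best translation is the minimizer $\theta^*$ of $Q$, which must itself be computed.

Arouna \cite{Ar} and Lemaire and Pag\`es \cite{LeP} compute it by stochastic approximation. For Gaussian vectors, Jourdain and Lelong \cite{JL} minimize an empirical version of $Q$, which gives a random error of order $N^{-1/2}$ from $N$ samples. Frikha and Sagna \cite{FS} proposed a deterministic method. They replace $X$ in \eqref{Q} by an optimal quadratic $N$-point quantization $\hX$ and find the minimizer $\hth$ of the resulting function $\hQ$ by Newton's iteration
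\begin{equation}\label{newton}
\theta_{n+1}=\theta_n-D^2\hQ(\theta_n)^{-1}D\hQ(\theta_n).
\end{equation}
They assume that $F$ is positive, convex and Lipschitz, that $X$ has all exponential moments, and that $p$ is strictly log-concave and twice differentiable. They also require, for some $\alpha\in(0,1]$, that $Dp/p$ be $\alpha$-H\"older and that $|D^2p|/p\le C(|x|^{2\alpha}+|x|^{\alpha-1})$. Their main result \cite[Theorem 2.4]{FS} is
\begin{equation}\label{old}
|\hth-\theta^*|=O(e_N^\alpha),\qquad e_N:=\|X-\hX\|_2\asymp N^{-1/d},
\end{equation}
together with the convergence of \eqref{newton} in a ball whose radius depends on $N$. A counterpart for diffusions, with $\theta$ restricted to a finite-dimensional space, is announced there without proof.

We know of no later improvement of \eqref{old}. The closest results concern integration. Stationary quantizers integrate functions with Lipschitz gradient with error $O(e_N^2)$. Lemaire, Montes and Pag\`es \cite{LMP} obtained this order for non-smooth convex functions when $d=1$; in higher dimension they treat smooth functions and product quantizers. For bounded convex functions on the cube, Katscher, Novak and Petras \cite{KNP} showed that the minimal deterministic error lies between $c_dN^{-2/d}$ and $CdN^{-2/d}$, with $c_d$ exponentially small, and Hinrichs, Novak and Wo\'zniakowski \cite{HNW} proved the curse of dimensionality. For Lipschitz functionals on a Banach space, the minimal error is the $L^1$-quantization error at level $N$ \cite{DMR}.

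We improve \eqref{old} in two steps. The first keeps the estimator of \cite{FS}. Under the assumptions of that paper, and whatever $\alpha$ is, we prove
\[
|\hth-\theta^*|=o(e_N),
\]
and we show that no better rate holds for any $d$ or $\alpha$. With a mild bound on the third derivative of $\log p$, the error is $O(e_N^2)$. The payoff may be any difference of convex functions of exponential growth (Theorems \ref{main1} and \ref{sharp}).

The second step removes the dimension from the constants. For every Gaussian vector in a Hilbert space, normalized so that its largest variance is $1$, and for every $N$, we prove
\begin{equation}\label{mm}
\inf_{\mathcal A}\ \sup_F\ |\mathcal A(F)-\theta^*(F)|\asymp\min(1,e_{N^2})
\end{equation}
with absolute constants. The infimum is over deterministic algorithms using $N$ values of $F$, possibly chosen adaptively. The supremum is over positive convex Lipschitz payoffs with $[F]_{\rm Lip}\le\|F(X)\|_2$. The upper bound is attained by the method of \cite{FS} on an explicit product quantizer, which is not the optimal Voronoi quantizer (Theorems \ref{main2} and \ref{minimax}). Convexity thus has the effect of squaring the size of the grid. The quantity $e_{N^2}$ has order $\sqrt d\,N^{-2/d}$ for $\mathcal N(0,I_d)$. For Brownian motion it has order $(\log N)^{-1/2}$, and $\theta$ ranges over the whole of $L^2$.

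Section 1 contains the quantization and quadrature estimates. Section 2 proves the theorems, first for log-concave densities and then for Gaussian vectors. Section 3 checks the assumptions on several option payoffs.

\section{Some results on quantization}
For a random vector $X$ in a Hilbert space, $e_N$ is the infimum of $\|\operatorname{dist}(X,\Gamma)\|_2$ over sets $\Gamma$ of at most $N$ points. A quantization $\hX$ is a function of $X$ taking finitely many values. It is \emph{stationary} if $\E[X\mid\hX]=\hX$.

\subsection{Optimal quantizers of log-concave distributions}
\begin{assump}\label{A1}
The density of $X$ is $p=e^{-V}$, where $V:\R^d\to\R$ is strictly convex and differentiable, $|DV(x)|\le C(1+|x|)$, and $\E e^{M|X|}<\infty$ for every $M$.
\end{assump}

For each $N$, fix an optimal set $\Gamma$. Let $\hx$ be a nearest point to $x$ in $\Gamma$, and put $h=N^{-1/d}$. Then $\hX$ is stationary, and $e_N\asymp h$ by Zador's theorem \cite{GL}. Graf, Luschgy and Pag\`es \cite[Proposition 2.3]{GLP} proved that every absolutely continuous law with a finite moment of order greater than $2$ satisfies
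\begin{equation}\label{incr}
e_N^2-e_{N+1}^2\asymp h^{d+2}.
\end{equation}

We write $m(x)$ for a function of the form $Ce^{C|x|}$, independent of $N$, that may change from line to line. A function bounded by some $m$ is called \emph{moderate}. The subgradients of a moderate convex function are moderate. By Assumption \ref{A1}, $p(y)/p(x)$ lies between $1/m(x)$ and $m(x)$ when $|x-y|$ is bounded. H\"older's and Jensen's inequalities give
\begin{equation}\label{mom}
\int m\,p^\gamma\,dx<\infty\quad(0<\gamma\le1),\qquad \E m(\hX)\le\E m(X).
\end{equation}
In particular, $\E f(\hX)\to\E f(X)$ for every continuous moderate $f$.

The next lemma follows from the micro--macro argument of \cite{GLP}.

\begin{lem}\label{local}
Under Assumption \ref{A1}, put $\varrho(x)=C_0e^{C_0|x|}p(x)^{-1/(d+2)}$ and $G_N=\{h\varrho<1\}$. If $C_0$ is large enough, then $\varrho\ge1$ and the following hold.
\begin{itemize}
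\item[(i)] $|x-\hx|\le h\varrho(x)$ on $G_N$.
\item[(ii)] $\E[m(X)\varrho^2(X)]<\infty$ and $\E[m(X)m(\hX)\one_{X\notin G_N}]=O(h^2)$.
\item[(iii)] For large $N$, a given bounded set lies in $G_N$, and the closed Voronoi cells meeting it have diameter $O(h)$.
\end{itemize}
\end{lem}

\begin{proof}
Since $V(x)\ge V(0)-C|x|$, we may arrange that $\varrho\ge1$. Let $r=\min(1,|x-\hx|)$. Adding $x$ to $\Gamma$ lowers the squared distance to the grid by at least $r^2/2$ on $B(x,r/4)$. Hence \eqref{incr} gives $r^{d+2}p(x)\le m(x)h^{d+2}$. Thus $r\le h\varrho(x)$ for large $C_0$, which proves (i).

As $5/2<d+2$, \eqref{mom} gives $\E[m\varrho^{5/2}(X)]<\infty$. So $\PP(X\notin G_N)=O(h^{5/2})$, and H\"older's inequality proves (ii).

For large $N$, (i) shows that every cell meets $B(0,R+1)$ in a set of diameter $O(h)$. Cells are convex, so a cell meeting $B(0,R)$ cannot leave $B(0,R+1)$. This proves (iii).
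\end{proof}

\subsection{A product quantizer for Gaussian vectors}\label{gauss}
In its Karhunen--Lo\`eve basis, a centered Gaussian vector is an element of $H=\R^d$ or $H=\ell^2$ of the form
\[
X=S\xi=(\sigma_k\xi_k)_k,\qquad \sigma_1\ge\sigma_2\ge\dots>0,\qquad\sum\sigma_k^2<\infty,
\]
where the $\xi_k$ are independent standard normal variables. We rescale the norm so that $\sigma_1=1$. In all statements about this model, $c$ and $C$ are positive \emph{absolute} constants.

For an integer $M\ge1$, define $\tau_M\in(0,1]$ and $\delta_M>0$ by
\[
\prod_k\max(1,\sigma_k/\tau_M)=M,\qquad \delta_M^2=\sum_k\min(\sigma_k,\tau_M)^2.
\]
This is the reverse water-filling formula for the distortion-rate function; see \cite{LuP} for its use in product quantization.

\begin{lem}\label{ball}
Let $(a_k)$ be positive and square summable, and let $0<t\le\max a_k$ and $0<\eta<1/e$. For every real sequence $(z_k)$,
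\[
\PP\Big(\sum a_k^2(\xi_k-z_k)^2\le\eta\sum\min(a_k,t)^2\Big)\le\frac{\sqrt{e\eta}}{\prod\max(1,a_k/t)}.
\]
\end{lem}

\begin{proof}
Put $r_k=a_k^2/t^2$ and $\nu=\sum\min(r_k,1)\ge1$. Since $\E e^{-\beta(\xi_k-z_k)^2/2}\le(1+\beta)^{-1/2}$, the exponential Markov inequality bounds the probability by $e^{\nu/2}\prod(1+r_k/\eta)^{-1/2}$. Now $1+r/\eta\ge\max(1,r)\eta^{-\min(r,1)}$; for $r\le1$ this follows from Bernoulli's inequality. Finally, $(e\eta)^{\nu/2}\le\sqrt{e\eta}$.
\end{proof}

Let $\zeta$ be standard normal, with density $\varphi$, and let $q$ be the density of $\mathcal N(0,6)$. Cut $\R$ into $n$ intervals of $q$-mass $1/n$. The \emph{$n$-level quantization} $\widehat\zeta$ is the conditional expectation of $\zeta$ given the interval containing it.

\begin{lem}\label{peano}
Let $\psi:\R\to\R$ be continuous, with $\psi''$ a locally finite signed measure and $\psi(\zeta)$ integrable. Then
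\[
|\E\psi(\zeta)-\E\psi(\widehat\zeta)|\le16n^{-2}\int e^{-t^2/3}\,|\psi''|(dt).
\]
\end{lem}

\begin{proof}
With $\psi'$ the right derivative,
\[
\psi(x)-\psi(y)-\psi'(y)(x-y)=\int\big((x-t)_+-(y-t)_+-\one_{t\le y}(x-y)\big)\,\psi''(dt).
\]
The kernel is nonnegative. By stationarity, the error is therefore at most $\int K\,d|\psi''|$, where $K(t)=\E(\zeta-t)_+-\E(\widehat\zeta-t)_+$. The function $K$ is even, so let $t\ge0$. Only the interval containing $t$ contributes to $K(t)$. Let $t'\le\infty$ be its right endpoint. For $t\le x<t'$ we have $(x-t)q(x)\le\int_t^{t'}q\le1/n$. Therefore
\[
K(t)\le\int_t^{t'}(x-t)\varphi(x)\,dx\le\frac1n\int_t^{t'}\frac{\varphi}{q^2}\,q\,dx\le\frac{6\sqrt{2\pi}}{n^2}e^{-t^2/3}.\qedhere
\]
\end{proof}

Our product quantization is
\begin{equation}\label{prod}
\hX=(\sigma_k\widehat\xi_k)_k,\qquad n_k=\big\lfloor\max(1,\sigma_k/\tau_{N^2})^{1/2}\big\rfloor,
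\end{equation}
where $\widehat\xi_k$ is the $n_k$-level quantization of $\xi_k$. It is stationary and takes $\prod n_k\le N$ values. Its points and weights are explicit and do not depend on the payoff.

\begin{prop}\label{rd}
We have $c\delta_M\le e_M\le C\delta_M$ for every $M$. The sizes in \eqref{prod} satisfy
\[
\Big(\sum\sigma_k^2n_k^{-4}\Big)^{1/2}\le4\delta_{N^2}.
\]
\end{prop}

\begin{proof}
Apply Lemma \ref{ball} with $a_k=\sigma_k$, $t=\tau_M$ and $\eta=1/(4e)$. By a union bound, the squared distance from $X$ to any $M$ points exceeds $\eta\delta_M^2$ with probability at least $1/2$. This gives the lower bound. Lemma \ref{peano} with $\psi(t)=t^2$ gives $\E(\zeta-\widehat\zeta)^2\le Cn^{-2}$. Quantizing $\xi_k$ with $\lfloor\max(1,\sigma_k/\tau_M)\rfloor$ levels gives the upper bound, since $\lfloor x\rfloor\ge x/2$ for $x\ge1$. The same inequality gives the last assertion.
\end{proof}

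\subsection{Quadrature estimates for convex functions}
On average, the gradient of a convex function varies by $O(h)$ over an optimal cell, although it need not be continuous. We denote by $Du$ a Borel selection of subgradients of $u$, and by $A_ru(x)$ the mean of $u$ on $B(x,r)$.

\begin{prop}\label{convex}
Under Assumption \ref{A1}, let $u$ be convex and moderate, and tile $\R^d$ by unit cubes $I$. For each $m$ there is a summable family $(a_I)$, independent of $N$, such that
\[
\E\big[m(X)\varrho(X)\,|Du(X)-Du(\hX)|\,\one_{X\in I\cap G_N}\big]\le a_Ih.
\]
\end{prop}

\begin{proof}
We first show that
\begin{equation}\label{osc}
|y-x|\le r\quad\Longrightarrow\quad|Du(y)-Du(x)|\le2^dr^{-1}(A_{4r}u-u)(x).
\end{equation}
The function $v=u-u(x)-\langle Du(x),\cdot-x\rangle$ is convex and nonnegative. For a unit vector $\omega$,
\[
r\langle Du(y)-Du(x),\omega\rangle\le v(y+r\omega)\le A_{2r}v(y+r\omega)\le2^dA_{4r}v(x),
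\]
which is \eqref{osc}.

Let $I$ meet $G_N$, let $x_I$ be its center, and put $r=h\sup_{I\cap G_N}\varrho\le1$. Let $\chi_I\ge\one_I$ be the translate to $x_I$ of a fixed smooth compactly supported function. The operator $A_{4r}$ is symmetric, $A_{4r}u\ge u$, and $|A_{4r}\chi_I-\chi_I|\le Cr^2$. Hence
\[
\int_{I\cap G_N}|Du(x)-Du(\hx)|\,dx\le\frac{2^d}r\int u\,(A_{4r}\chi_I-\chi_I)\,dx\le r\,m(x_I).
\]
We can therefore take $a_I=m(x_I)p(x_I)^{1-2/(d+2)}$, which is summable by \eqref{mom}.
\end{proof}

For the Gaussian model we need a scalar bound in terms of the $L^2$ norm of the \emph{first} derivative. The variance of $q$ was chosen to make this possible.

\begin{lem}\label{weighted}
Let $u\ge0$ be convex on $\R$, let $\vartheta\in\R$, and let $\ell$ be affine with $|\ell'|\le1$. Put $\psi(t)=u(t)e^{-\vartheta t}\ell(t)$ and $W(t)=e^{-\vartheta t}(1+|\ell(t)|)$. If $\psi(\zeta)$ is integrable, then
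\[
|\E\psi(\zeta)-\E\psi(\widehat\zeta)|\le C(1+|\vartheta|)\,n^{-2}\,\big\|W(\zeta)\big(|u'(\zeta)|+|\vartheta|u(\zeta)\big)\big\|_2.
\]
\end{lem}

\begin{proof}
Assume that the right side is finite, and put $\rho(t)=e^{-t^2/3}$. Since $\int(1+|t|)^2\rho^2/\varphi\,dt<\infty$, the Cauchy--Schwarz inequality gives
\[
\int(1+|t|)\rho W(|u'|+|\vartheta|u)\,dt\le C\big\|W(\zeta)\big(|u'(\zeta)|+|\vartheta|u(\zeta)\big)\big\|_2.
\]
By the product rule, $|\psi''|\le Wu''+2(1+|\vartheta|)W(|u'|+|\vartheta|u)\,dt$. Also $|W'|\le(1+|\vartheta|)W$, so integration by parts gives
\[
\int\rho W\,u''(dt)\le\int(1+|\vartheta|+|t|)\rho W|u'|\,dt.
\]
The boundary terms vanish along suitable sequences, because $\rho W|u'|$ is integrable. Lemma \ref{peano} completes the proof.
\end{proof}

\section{The error of quantized importance sampling}
\subsection{The finite-dimensional setting}
\begin{assump}\label{A2}
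The payoff is $F=F_1-F_2\not\equiv0$, where $F_1$ and $F_2$ are convex and moderate.
\end{assump}

Under Assumptions \ref{A1} and \ref{A2}, the function $Q(\theta)=\E[F^2(X)e^{V(X-\theta)-V(X)}]$ is finite, strictly convex and $C^1$. It tends to infinity with $|\theta|$ by Fatou's lemma. The same holds for $\hQ$ once $\E F^2(\hX)>0$. Thus $\theta^*$ is well defined, and so is $\hth$ for large $N$. Put
\[
g=F^2e^{V(\cdot-\theta^*)-V},\qquad w=DV(\cdot-\theta^*),\qquad T_N=\E\big[g(\hX)(w(X)-w(\hX))\big].
\]
The next proposition shows that the irregularity of the payoff contributes only at second order.

\begin{prop}\label{reduce}
Under Assumptions \ref{A1} and \ref{A2}, $|\hth-\theta^*|=O(|T_N|+h^2)$.
\end{prop}

\begin{proof}
Since $\E[gw(X)]=-DQ(\theta^*)=0$ and $D\hQ(\theta^*)=-\E[gw(\hX)]$,
\begin{equation}\label{split}
\begin{split}
D\hQ(\theta^*)=T_N&+\E\big[(g(X)-g(\hX))w(\hX)\big]\\
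&+\E\big[(g(X)-g(\hX))(w(X)-w(\hX))\big].
\end{split}
\end{equation}
Write $g=\Phi(u)$, where $\Phi(a)=(a_1-a_2)^2e^{a_3-a_4}$ and $u=(F_1,F_2,V(\cdot-\theta^*),V)$. Set $Dg=\sum_j\partial_j\Phi(u)Du_j$. Each $u_j$ is convex and moderate, and
\[
0\le u_j(x)-u_j(\hx)-\langle Du_j(\hx),x-\hx\rangle\le|x-\hx|\,|Du_j(x)-Du_j(\hx)|.
\]
Let $x\in G_N$. Because $|u_3-u_4|\le C(1+|\cdot|)$, the first two derivatives of $\Phi$ are bounded by $m(x)$ on the segment $[u(x),u(\hx)]$. Hence $|g(x)-g(\hx)|\le hm(x)\varrho(x)$ and
\[
|g(x)-g(\hx)-\langle Dg(\hx),x-\hx\rangle|\le hm(x)\varrho(x)\Big(h\varrho(x)+\sum_j|Du_j(x)-Du_j(\hx)|\Big).
\]
By stationarity, we may subtract $\langle Dg(\hX),X-\hX\rangle w(\hX)$ inside the first expectation in \eqref{split}. Both expectations are then $O(h^2)$, by Proposition \ref{convex} and Lemma \ref{local}(ii). So
\[
\gamma_N:=|D\hQ(\theta^*)|\le|T_N|+O(h^2).
\]
Also $\gamma_N\to0$, since $gw$ is continuous and moderate.

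The matrix $\E[gww^\top(X)]$ is positive definite. Otherwise some directional derivative of $V$ would vanish on a nonempty open set, contradicting strict convexity. This matrix is the limit of $\E[gww^\top(\hX)]$. Convexity of $V$ and the inequality $e^y\ge1+y+y^2/2+y^3/6$ now give constants $c,r_0>0$ such that, for large $N$ and $|v|\le r_0$,
\[
\hQ(\theta^*+v)\ge\E\big[g(\hX)e^{-\langle w(\hX),v\rangle}\big]\ge\hQ(\theta^*)-\gamma_N|v|+c|v|^2.
\]
As $\hQ$ is convex, $|\hth-\theta^*|\le\gamma_N/c$ for large $N$.
\end{proof}

\begin{thm}\label{main1}
Let Assumptions \ref{A1} and \ref{A2} hold, and use any sequence of optimal quadratic quantizers.
\begin{itemize}
\item[(a)] $|\hth-\theta^*|=O(e_N)$.
\item[(b)] If $V$ is twice differentiable, then $|\hth-\theta^*|=o(e_N)$.
\item[(c)] If $V$ is $C^3$ on $\R^d\setminus\{0\}$ and $|D^3V(x)|\le m(x)|x|^{-\beta}$ for some $0\le\beta<d$, then
\[
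|\hth-\theta^*|=O(e_N^2)=O(N^{-2/d}).
\]
\item[(d)] If $V$ is $C^2$ with moderate Hessian, there is $\eta>0$, independent of $N$, such that for large $N$ the iteration \eqref{newton} converges to $\hth$ whenever $|\theta_0-\hth|\le\eta$.
\end{itemize}
\end{thm}

\begin{proof}
Put $u=V(\cdot-\theta^*)$, so that $w=Du$. For (a)--(c), it suffices to estimate $T_N$.

(a) Proposition \ref{convex} and Lemma \ref{local}(ii) give $T_N=O(h)$.

(b) On each line parallel to the $i$th axis, $\partial_iu$ is monotone and everywhere differentiable, hence locally absolutely continuous. So the pointwise Laplacian $\Delta u$ is locally integrable and equals the distributional one. The nonnegative functions $r^{-2}(A_ru-u)$ converge to $\Delta u/(2d+4)$ as $r\to0$, both pointwise and as distributions. By Scheff\'e's lemma they converge in $L^1_{\rm loc}$. By \eqref{osc} and Lemma \ref{local}, the functions $h^{-1}|w(x)-w(\hx)|$ are therefore uniformly integrable on bounded sets.

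Fix $\varepsilon>0$. By Proposition \ref{convex}, there is a finite union $U$ of cubes such that $\{X\notin U\}$ contributes at most $\varepsilon h+O(h^2)$ to $T_N$. Since $|Dw|\le\Delta u$, there is a continuous compactly supported matrix field $J$ with
\[
\int g\varrho p\,|\one_UDw-J|\,dx\le\varepsilon.
\]
By stationarity, the contribution of $\{X\in U\}$ equals $h\,\E f_N(X)$, where
\[
f_N(x)=h^{-1}g(\hx)\big(\one_U(x)(w(x)-w(\hx))-J(\hx)(x-\hx)\big).
\]
For large $N$, these functions vanish outside a fixed bounded set, by Lemma \ref{local}(iii), and they are uniformly integrable. Pointwise, $\limsup|f_N|\le g\varrho|\one_UDw-J|$. Thus $\limsup|T_N|/h\le2\varepsilon$.

(c) Call a cell exceptional if its distance to $\theta^*$ is less than $h$. By Lemma \ref{local}(iii), the exceptional cells lie in $B(\theta^*,Ch)$, which has probability $O(h^d)$. On them, $|w(x)-w(\hx)|=O(1)$. If $d=1$, this difference is $O(h)$, because $V'''$ is integrable near $0$. So the exceptional cells contribute $O(h^2)$ to $T_N$.

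On every other cell, stationarity allows us to subtract $Dw(\hx)(x-\hx)$. Let $x\in G_N$ lie in such a cell, and let $y\in[x,\hx]$. Then $|y-\theta^*|\ge c|x-\theta^*|$. Indeed, $|x-y|\le Ch\le C|y-\theta^*|$ if $|x-\theta^*|\le2$, and $|x-y|\le1$ otherwise. Taylor's formula gives
\[
|w(x)-w(\hx)-Dw(\hx)(x-\hx)|\le h^2m(x)\varrho^2(x)|x-\theta^*|^{-\beta}.
\]
This contributes $O(h^2)$, since $\beta<d$. If $x\notin G_N$ and $N$ is large, then $|\hx-\theta^*|\ge1$. The Hessian of $V$ is moderate outside the unit ball, so these points contribute $O(h^2)$ by Lemma \ref{local}(ii).

(d) The integrand defining $D^2Q$ is jointly continuous, and it is moderate locally uniformly in $\theta$. By \eqref{mom}, $D^2\hQ\to D^2Q$ locally uniformly. Also $D^2Q(\theta^*)\ge\E[gww^\top(X)]>0$. Hence there is $\eta>0$ such that, for large $N$,
\[
|I_d-D^2\hQ(\theta)^{-1}D^2\hQ(\theta')|\le1/2\qquad\text{for }\theta,\theta'\in B(\theta^*,2\eta).
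\]
For large $N$, each step of \eqref{newton} started within $\eta$ of $\hth$ then at least halves the distance to $\hth$.
\end{proof}

\begin{rem}
The assumptions of \cite[Theorem 2.4]{FS} imply those of (b). Part (c) covers the normal distribution in every dimension. For $d\ge2$ it also covers $p\propto e^{-|x|^a}$ with $1<a\le2$, whose score is only $(a-1)$-H\"older.
\end{rem}

\begin{thm}\label{sharp}
Let $d\ge1$, $\alpha\in(0,1]$ and $0<\varepsilon_N\to0$. There are a density and a payoff satisfying the assumptions of \cite[Theorem 2.4]{FS} with exponent $\alpha$, and a sequence of optimal quantizers, such that
\[
\limsup_{N\to\infty}\frac{|\hth-\theta^*|}{\varepsilon_Ne_N}=\infty.
\]
\end{thm}

\begin{proof}
Take $F\equiv1$. Then $\theta^*=0$ and $D\hQ(0)=\E[(Dp/p)(\hX)]$. Let $p_0\propto\exp(-(1+|x|^2)^{(1+\alpha)/2})$. For small $\eta>0$, the required assumptions hold for every $C^2$ density that equals $p_0$ outside the unit ball and lies within $\eta$ of it in $C^2$.

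We first describe perturbations that preserve optimality. Let $\Gamma$ be optimal for $p$. Let $\phi\ge0$ be smooth, with compact support avoiding the cell boundaries, and suppose that $p-\Delta\phi\ge0$. For every finite $\Gamma'$, the function $|x|^2-\operatorname{dist}(x,\Gamma')^2$ is convex. Thus
\[
-\int\operatorname{dist}(x,\Gamma')^2\Delta\phi\,dx\ge-2d\int\phi\,dx.
\]
Equality holds for $\Gamma'=\Gamma$, because that convex function is then affine on each cell. So $\Gamma$ is also optimal for the density $p-\Delta\phi$. Its weights do not change, since $\Delta\phi$ has integral zero on each cell.

Fix a smooth $\psi\ge0$, supported in the unit ball and equal to $1+x_1^3$ near $0$. Suppose that $p_{j-1}$ has been constructed, together with optimal grids $\Gamma_1,\dots,\Gamma_{j-1}$ of increasing sizes. Choose a ball $B$ whose closed double lies in the unit ball and avoids these grids and their cell boundaries. Let $\Gamma$ be an optimal $N$-point grid for $p_{j-1}$, with $N$ large.

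The cell of a point $z\in\Gamma\cap B$ has mass $O(h^d)$. By stationarity, reassigning it to another point $z'\in\Gamma$ increases the squared error by its mass times $|z-z'|^2$. Hence \eqref{incr} gives $|z-z'|\ge3r$, where $r=c'_jh$ and $c'_j>0$ is independent of $N$. Put
\[
\phi=t_jr^4\sum_{z\in\Gamma\cap B}\psi\Big(\frac{\cdot-z}r\Big).
\]
For large $N$, the summands are supported in the interiors of distinct cells and in the double of $B$. Choose $t_j>0$, independently of $N$, so that $\|\Delta\phi\|_{C^2}\le2^{-j}\eta$.

Subtracting $\Delta\phi$ leaves the density unchanged on $\Gamma$. It lowers the first partial derivative by $6t_jr$ on $\Gamma\cap B$ and does not change it on the rest of $\Gamma$. Since $\PP(\hX\in B)\to\PP(X\in B)>0$, it changes $\partial_1\hQ(0)$ by at least $2c_jh$, with $c_j>0$ independent of $N$. So one of the densities $p_{j-1}$ and $p_{j-1}-\Delta\phi$ has $|\partial_1\hQ(0)|\ge c_jh$. Choose $N=N_j$, larger than the previous sizes, with $j\varepsilon_{N_j}\le c_j$. Call that density $p_j$, and put $\Gamma_j=\Gamma$.

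The $p_j$ converge in $C^2$ to an admissible density $p$. Later steps preserve the optimality and the weights of $\Gamma_j$, as well as the density and its gradient on $\Gamma_j$. For $p$, therefore,
\[
|D\widehat Q_{N_j}(0)|\ge j\varepsilon_{N_j}N_j^{-1/d}.
\]
Finally, $\hth\to0$, and by \eqref{mom} the Hessians $D^2\hQ$ are bounded near $0$, uniformly in $N$. Thus $|D\hQ(0)|\le C|\hth|$ for large $N$.
\end{proof}

\subsection{Gaussian vectors and processes}
Let $X=S\xi$ be as in Section \ref{gauss}. For $\theta\in H$, put $\theta\cdot\xi=\sum\theta_k\xi_k$. A stationary quantization has the form $\hX=S\widehat\xi$ with $\widehat\xi_k=\E[\xi_k\mid\hX]$, and $\widehat\xi\in H$ by Bessel's inequality. Translating $\xi$ by $\theta$ leads to
\[
Q(\theta)=e^{|\theta|^2/2}M(\theta),\qquad M(\theta)=\E[F^2(X)e^{-\theta\cdot\xi}].
\]
We define $\hQ$ and $\widehat M$ by replacing $(X,\xi)$ with $(\hX,\widehat\xi)$. We use the Cameron--Martin formula and two standard inequalities for Lipschitz functions $f$ on $H$, valid because $\sigma_1=1$ (see \cite{Bo}):
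\begin{equation}\label{conc}
\operatorname{Var}f(X)\le[f]_{\rm Lip}^2,\qquad\|f(X)-\E f(X)\|_8\le C[f]_{\rm Lip}.
\end{equation}

\begin{assump}\label{A3}
The payoff $F$ is Borel, and there is a convex lower semicontinuous $\Lambda:H\to[0,\infty]$ such that, for $x,y\in\{\Lambda<\infty\}$,
\[
|F(x)|\le\Lambda(x),\qquad|F(x)-F(y)|\le(\Lambda(x)+\Lambda(y))|x-y|.
\]
Moreover, $0<\|F(X)\|_2<\infty$ and $\|\Lambda(X)\|_8\le\kappa\|F(X)\|_2$.
\end{assump}

Necessarily $\kappa\ge1$. We write $C_\kappa$ for constants of the form $(2\kappa)^C$. They depend neither on the dimension nor on $(\sigma_k)$. In proving the upper bounds, we normalize $\|F(X)\|_2=1$.

The next proof uses the strong convexity of $\log Q$, as in \cite{JL}, and moves $\theta$ into the payoff, as in \cite{LeP}.

\begin{prop}\label{apriori}
Under Assumption \ref{A3}, $Q$ has a unique minimizer $\theta^*$ on $H$. It satisfies
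\[
|\theta^*|^2\le8\log\kappa,\qquad M(\theta^*)\ge\kappa^{-8},\qquad\theta^*=Sb\ \text{ with }\ |b|\le C_\kappa.
\]
\end{prop}

\begin{proof}
The function $M$ is smooth and log-convex. So $\log Q$ is $1$-strongly convex, and its unique minimizer satisfies $|\theta^*|\le\mu:=|D\log M(0)|$. For $|v|=1$, Jensen's inequality under the probability $F^2(X)\,d\PP$ gives
\[
\exp\big(t\,\E[F^2(X)\,v\cdot\xi]\big)\le\E[F^2(X)e^{tv\cdot\xi}]\le\kappa^2e^{t^2}.
\]
Optimizing in $v$ and $t$ yields $\mu^2\le8\log\kappa$. By log-convexity, $M(\theta^*)\ge e^{-\mu|\theta^*|}\ge\kappa^{-8}$.

The Cameron--Martin formula gives $Q(\theta)=e^{|\theta|^2}R(\theta)$, where $R(\theta)=\E F^2(X-S\theta)$. It also gives $\E\Lambda^2(X-S\theta)\le\kappa^2e^{|\theta|^2/2}$. Since
\[
|F^2(x)-F^2(y)|\le(\Lambda(x)+\Lambda(y))^2|x-y|,
\]
difference quotients show that $|\langle DR(\theta^*),v\rangle|\le C_\kappa|Sv|$. But $DR(\theta^*)=-2R(\theta^*)\theta^*$ and $R(\theta^*)\ge\kappa^{-12}$. Hence $|\langle\theta^*,v\rangle|\le C_\kappa|Sv|$ for all $v\in H$, which is the last assertion.
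\end{proof}

Thus $\theta^*\cdot\xi=\langle b,X\rangle$. For $|a|\le1$ and a finitely supported $v$ with $|v|\le1$, put
\[
\ell(x)=a+\sum v_kx_k/\sigma_k,\qquad\Psi(x)=F^2(x)e^{-\langle b,x\rangle}\ell(x).
\]

\begin{prop}\label{weak}
Let Assumption \ref{A3} hold.
\begin{itemize}
\item[(a)] If $Y$ is any conditional expectation of $X$, then $|\E\Psi(X)-\E\Psi(Y)|\le C_\kappa\|X-Y\|_2$.
\item[(b)] If $F$ is nonnegative and convex on $\{\Lambda<\infty\}$, and $\hX$ is given by \eqref{prod}, then $|\E\Psi(X)-\E\Psi(\hX)|\le C_\kappa e_{N^2}$.
\end{itemize}
\end{prop}

\begin{proof}
By Jensen's inequality, every conditional expectation $Y$ of $X$ satisfies
\begin{equation}\label{jensen}
\|\Lambda(Y)\|_8\le\kappa,\qquad\|e^{-\langle b,Y\rangle}\|_8\le e^{4|\theta^*|^2}\le C_\kappa,\qquad\|\ell(Y)\|_8\le3.
\end{equation}

(a) We may replace $\ell(Y)$ by $\ell(X)$ in $\E\Psi(Y)$. The error is then at most
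\[
(1+|b|)\,\E\Big[|\ell(X)|\,(\Lambda(X)+\Lambda(Y))^2\big(e^{-\langle b,X\rangle}+e^{-\langle b,Y\rangle}\big)|X-Y|\Big].
\]
Apply H\"older's inequality with exponents $8,4,8,2$.

(b) Take $j$ such that $n_k=1$ for $k>j$, and let $P_j$ be the projection on the first $j$ coordinates. By (a), $\E\Psi(P_jX)\to\E\Psi(X)$. It therefore suffices to compare $\hX$ with $P_jX$, uniformly in $j$. Since $\Lambda(P_jX)<\infty$ almost surely, convexity makes $\Lambda$ finite and continuous on $P_jH$.

We use Lindeberg's replacement method in random order, so that all the partial derivatives are evaluated under the same law. Let $A\subset\{1,\dots,j\}$ contain each index independently with probability $s$, independently of $\xi$. Let $Y^s$ have coordinates $\sigma_k\xi_k$ for $k\in A$ and $\sigma_k\widehat\xi_k$ for $k\notin A$. Then $Y^0=\hX$ and $Y^1=P_jX$. The function $\E\Psi(Y^s)$ is a polynomial in $s$, and for $0<s<1$,
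\[
\frac d{ds}\E\Psi(Y^s)=\sum_{k\le j}\Big(\E[\Psi(Y^s)\mid k\in A]-\E[\Psi(Y^s)\mid k\notin A]\Big).
\]
Put $W(x)=e^{-\langle b,x\rangle}(1+|\ell(x)|)$ and
\[
\Xi_k=\one_{k\in A}\,\big(W(2F|\partial_kF|+|b_k|F^2)\big)(Y^s).
\]
Freeze all coordinates except the $k$th. Apply Lemma \ref{weighted} to $u(t)=F^2(\dots,\sigma_kt,\dots)$ with $\vartheta=\sigma_kb_k$; the affine factor has slope $v_k$ in $t$. After integrating over the frozen coordinates, the $k$th term is bounded in absolute value by
\[
C_\kappa\sigma_kn_k^{-2}\,\E[\Xi_k^2\mid k\in A]^{1/2}=C_\kappa\sigma_kn_k^{-2}s^{-1/2}\|\Xi_k\|_2.
\]

Given $A$ and the coordinates outside $A$, the remaining coordinates have a density. So $F$ is almost surely differentiable at $Y^s$ in these variables jointly, and $\sum_{k\in A}(\partial_kF)^2\le4\Lambda^2$ there. Given $A$, the vector $Y^s$ is a conditional expectation of $X$. Hence \eqref{jensen} yields
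\[
\sum_k\|\Xi_k\|_2^2\le(4+|b|)^2\,\E[W^2\Lambda^4(Y^s)]\le C_\kappa.
\]
By the Cauchy--Schwarz inequality and Proposition \ref{rd},
\[
\Big|\frac d{ds}\E\Psi(Y^s)\Big|\le C_\kappa s^{-1/2}\Big(\sum\sigma_k^2n_k^{-4}\Big)^{1/2}\le C_\kappa s^{-1/2}e_{N^2}.
\]
Integrate over $s\in(0,1)$.
\end{proof}

\begin{thm}\label{main2}
Let Assumption \ref{A3} hold, and consider either of the following cases.
\begin{itemize}
\item[(a)] $\hX$ is any stationary quantization, and $\varepsilon=\|X-\hX\|_2$.
\item[(b)] $F$ is nonnegative and convex on $\{\Lambda<\infty\}$, $\hX$ is given by \eqref{prod}, and $\varepsilon=e_{N^2}$.
\end{itemize}
There is $C_\kappa=(2\kappa)^C$, with $C$ absolute, such that if $C_\kappa\varepsilon\le1$, then $\hQ$ has a unique minimizer $\hth$ on $H$, and
\[
|\hth-\theta^*|\le C_\kappa\varepsilon,\qquad Q(\hth)\le(1+C_\kappa\varepsilon^2)\,Q(\theta^*).
\]
If also $|\theta_0-\hth|\le1/(2C_\kappa)$, the iterates \eqref{newton} satisfy $|\theta_{n+1}-\hth|\le C_\kappa|\theta_n-\hth|^2$.
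\end{thm}

\begin{proof}
Apply Proposition \ref{weak} with $(a,v)=(1,0)$, and then with $a=0$. Finitely supported vectors are dense in $H$, so
\[
|\widehat M(\theta^*)-M(\theta^*)|+|D\widehat M(\theta^*)-DM(\theta^*)|\le C_\kappa\varepsilon.
\]
For a large enough constant in the hypothesis, $\widehat M(\theta^*)\ge\kappa^{-8}/2$. Since $M(\theta^*)\theta^*+DM(\theta^*)=0$, it follows that
\[
|D\log\hQ(\theta^*)|=\frac{|\widehat M(\theta^*)\theta^*+D\widehat M(\theta^*)|}{\widehat M(\theta^*)}\le C_\kappa\varepsilon\le1.
\]
The function $\log\hQ$ is $1$-strongly convex. This gives the existence and uniqueness of $\hth$, the bound on $|\hth-\theta^*|$, and $\inf\hQ\ge e^{-1/2}\hQ(\theta^*)$. Consequently $D^2\hQ\ge\hQ\,\mathrm{Id}\ge C_\kappa^{-1}\mathrm{Id}$ everywhere.

On $B(\theta^*,2)$, the operator norms of $D^2Q$ and $D^3\hQ$ are at most $C_\kappa$. Indeed, differentiating in a unit direction $v$ only multiplies the integrand by a polynomial in $v\cdot(\theta-\xi)$ or $v\cdot(\theta-\widehat\xi)$, and H\"older's and Jensen's inequalities apply as in \eqref{jensen}. Taylor's formula for $Q$ at $\theta^*$ and for $D\hQ$ at $\theta_n$ gives the remaining assertions.
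\end{proof}

The iterates stay in the span of $\theta_0$ and the values of $\widehat\xi$, so the computation is finite-dimensional.

We now prove \eqref{mm}. Let $\mathcal C$ be the set of positive convex Lipschitz functions on $H$ with $[F]_{\rm Lip}\le\|F(X)\|_2$. An \emph{$N$-point algorithm} $\mathcal A$ evaluates $F$ at $N$ points, each determined by the preceding values, and returns an element of $H$ determined by all these values. For the lower bound we use the classical device of two inputs that the algorithm cannot distinguish, as in \cite{KNP,HNW}. We build them from the equally classical description of Voronoi diagrams by tangent planes to a paraboloid.

\begin{thm}\label{minimax}
There are absolute constants $c,C>0$ such that, for every Gaussian vector as in Section \ref{gauss} and every $N\ge1$,
\[
c\min(1,e_{N^2})\le\inf_{\mathcal A}\ \sup_{F\in\mathcal C}|\mathcal A(F)-\theta^*(F)|\le C\min(1,e_{N^2}),
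\]
where the infimum is over $N$-point algorithms.
\end{thm}

\begin{proof}
By \eqref{conc}, every $F\in\mathcal C$ satisfies Assumption \ref{A3} with $\Lambda=F+[F]_{\rm Lip}$ and an absolute $\kappa_0$. Thus $|\theta^*(F)|\le T:=\sqrt{8\log\kappa_0}$. For the upper bound, use Theorem \ref{main2}(b) when $C_{\kappa_0}e_{N^2}\le1$, and return $0$ otherwise.

\emph{A family of payoffs.} Put $\tau=\tau_{N^2}$ and $\delta=\delta_{N^2}\ge\tau$. Define an equivalent scalar product on $H$ by
\[
\langle x,z\rangle_\omega=\sum\omega_kx_kz_k,\qquad\omega_1=1,\qquad\omega_k=\frac{\min(\sigma_k,\tau)}{\delta\sigma_k}\quad(k\ge2).
\]
Consider the closed convex sets
\[
K=\Big\{z:|z_1|\le T+2,\ \sum_{k\ge2}\omega_k^2z_k^2\le4\Big\},\qquad K_0=K\cap\{z_1\le T\}.
\]
For $K_0\subset\Sigma\subset K$, put
\begin{align*}
g_\Sigma(x)&=\sup_{z\in\Sigma}\big(\langle x,z\rangle_\omega-\tfrac12|z|_\omega^2\big)=\tfrac12|x|_\omega^2-\tfrac12\operatorname{dist}_\omega(x,\Sigma)^2,\\
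F_\Sigma&=\max\big(1,\ g_\Sigma-\E g_{K_0}(X)+T+6\big).
\end{align*}
The function $F_\Sigma$ is convex and $(T+4)$-Lipschitz, and its mean is at least $T+6$. So $F_\Sigma\in\mathcal C$. Write $Q_\Sigma$ and $\theta^\Sigma$ for its criterion and minimizer.

Let $x'=(x_k)_{k\ge2}$. Since $K_0$ is a product, $g_{K_0}(x)=g_1(x_1)+g_2(x')$, where $0\le g_1(x_1)\le x_1^2/2$ and $g_2$ is $2$-Lipschitz. Also $g_\Sigma(x)\le x_1^2/2+g_2(x')$. By \eqref{conc}, $\|F_\Sigma(X)\|_4\le C$. Hence $|D^2Q_\Sigma|\le C$ on the ball $\{|\theta|\le T\}$.

\emph{Two payoffs with the same data.} Run an algorithm on $F_K$. Let $z^1,\dots,z^N$ be the $\omega$-projections onto $K$ of the points it evaluates, and take $\Sigma=K_0\cup\{z^1,\dots,z^N\}$. Then $F_\Sigma\le F_K$, with equality wherever the projection onto $K$ belongs to $\Sigma$. In particular, equality holds at the evaluated points and on $\{x_1\le T\}$. The algorithm returns the same answer for both payoffs.

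Consider the event on which
\[
T+1\le\xi_1\le T+2,\qquad\sum_{k\ge2}\omega_k^2X_k^2\le4,\qquad g_2(X')\ge\E g_2(X')-4.
\]
Each of the last two conditions fails with probability at most $1/4$, by $\sum_{k\ge2}\omega_k^2\sigma_k^2\le1$ and \eqref{conc}. Both are independent of the first. The event therefore has probability at least $2\pi_0$, where $\pi_0=\frac14\PP(T+1\le\xi_1\le T+2)$.

Apply Lemma \ref{ball} with $a_k^2=\sigma_k\min(\sigma_k,\tau)$, $t=\tau$ and $\eta=\pi_0^2/e$. Here
\[
\prod\max(1,a_k/\tau)=N,\qquad\sum\min(a_k,\tau)^2=\delta^2,\qquad\omega_k\sigma_k^2\ge a_k^2/\delta.
\]
It follows that $\PP(|X-z^i|_\omega^2\le\eta\delta)\le\pi_0/N$ for each $i$. Removing these $N$ events leaves an event $\mathcal E$ of probability at least $\pi_0$.

On $\mathcal E$, we have $X\in K$ and $\operatorname{dist}_\omega(X,\Sigma)^2\ge\min(1,\eta\delta)$. Moreover, $g_{K_0}(X)-\E g_{K_0}(X)\ge-9/2$, so the truncation at $1$ affects neither payoff. Thus
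\[
(F_K^2-F_\Sigma^2)(X)\ge2(F_K-F_\Sigma)(X)\ge\min(1,\eta\delta)\qquad\text{on }\mathcal E.
\]

\emph{Separation of the minimizers.} Put $L=\exp(-\theta^K\cdot\xi+|\theta^K|^2/2)$. Since $DQ_K(\theta^K)=0$,
\[
\partial_1Q_\Sigma(\theta^K)=\E\big[(F_K^2-F_\Sigma^2)(X)\,(\xi_1-\theta_1^K)\,L\big].
\]
The integrand is nonnegative, because the payoffs agree on $\{\xi_1\le T\}$ and $\theta_1^K\le T$. On $\mathcal E$, we have $\xi_1-\theta_1^K\ge1$. Since $\E L^{-1}=1$, the Cauchy--Schwarz inequality gives $\E[L\one_{\mathcal E}]\ge\pi_0^2$. Therefore
\[
\pi_0^2\min(1,\eta\delta)\le|DQ_\Sigma(\theta^K)-DQ_\Sigma(\theta^\Sigma)|\le C|\theta^K-\theta^\Sigma|.
\]
On one of the two payoffs, the error of the algorithm is at least $|\theta^K-\theta^\Sigma|/2$. Proposition \ref{rd} completes the proof.
\end{proof}

\begin{rem}
For $\mathcal N(0,I_d)$, we have $\delta_{N^2}=\sqrt d\,N^{-2/d}$. For $\varepsilon$ below an absolute constant, the number of payoff values needed to guarantee error $\varepsilon$ on $\mathcal C$ therefore lies between $(c\sqrt d/\varepsilon)^{d/2}$ and $(C\sqrt d/\varepsilon)^{d/2}$. The bound \eqref{old} calls for order $\varepsilon^{-d}$ values. The lower bound does not apply to randomized methods such as \cite{JL}.
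\end{rem}

\section{Illustrations}
\subsection{Finite-dimensional examples}
\textbf{Basket options.} Let $X\sim\mathcal N(0,I_d)$ and $F=(B-K)_+\not\equiv0$, where $B(x)=\sum_iw_ie^{\langle s_i,x\rangle}$ with $w_i>0$ and $|s_i|\le s$. This payoff is used in the experiments of \cite{FS}, but \eqref{old} does not cover it, since it is not Lipschitz in $x$ in general. Theorem \ref{main1}(c) gives the rate $N^{-2/d}$ for optimal quantizers. Assumption \ref{A3} holds with
\[
\Lambda=(1+s)B,\qquad\kappa=(1+s)e^{4s^2}\,\frac{\E B(X)}{\|F(X)\|_2}.
\]
With $n$ levels per coordinate, Theorem \ref{main2}(b) gives the error bound $C_\kappa\sqrt d/n^2$ as soon as this bound is at most $1$.

\medskip\noindent
\textbf{Spark spread options.} If $B_1$ and $B_2$ are exponentials of affine functions, then
\[
(B_1-B_2-K)_+=\max(B_1,B_2+K)-(B_2+K)
\]
is a difference of moderate convex functions. Theorem \ref{main1}(c) again gives the rate $N^{-2/d}$.

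\subsection{Infinite-dimensional examples}
Let $X$ be Brownian motion in $L^2[0,1]$, with Karhunen--Lo\`eve eigenpairs $(\lambda_k,\phi_k)$. The map $\theta\mapsto\sum\theta_k\sqrt{\lambda_k}\,\phi_k'$ is an isometry from $\ell^2$ onto $L^2[0,1]$, and it turns $\theta\cdot\xi$ into the Wiener integral. Thus $Q$ is the Girsanov criterion of \cite[Section 2.2]{FS}, and $\theta^*$ is the best deterministic drift in all of $L^2[0,1]$. Here $e_N\asymp(\log N)^{-1/2}$ \cite{LuP}.

\medskip\noindent
\textbf{Asian options.} Let $F(x)=\big(\int_0^1w(t)e^{sx(t)}dt-K\big)_+$, with $s>0$ and $w$ positive and bounded. Assumption \ref{A3} holds with $\Lambda$ a constant multiple of $(\int_0^1e^{2sx(t)}dt)^{1/2}$. This function is convex, and it is lower semicontinuous by Fatou's lemma. Theorem \ref{main2} gives a drift error $O((\log N)^{-1/2})$ and an excess variance $O(1/\log N)$.

\medskip\noindent
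\textbf{Diffusions with additive noise.} Let $dZ_t=\beta(Z_t)\,dt+dX_t$, with $\beta$ Lipschitz and $Z_0$ deterministic. By Gronwall's lemma, the solution map $X\mapsto Z$ is Lipschitz on $L^2[0,1]$. Any $L^2$-Lipschitz functional of $Z$ that is not almost surely zero therefore satisfies Assumption \ref{A3}, with $\Lambda$ a multiple of $1+|x|$. Theorem \ref{main2}(a) gives the same two rates for the stationary, rate-optimal functional quantizers used in \cite{FS}.

\begin{thebibliography}{99}
\bibitem{Ar} B. Arouna. Adaptative Monte Carlo method, a variance reduction technique. \emph{Monte Carlo Methods Appl.} 10 (2004), 1--24.
\bibitem{Bo} V. I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.
\bibitem{DMR} S. Dereich, T. M\"uller-Gronbach and K. Ritter. Infinite-dimensional quadrature and quantization. arXiv:math/0601240.
\bibitem{FS} N. Frikha and A. Sagna. Quantization based recursive importance sampling. arXiv:1109.4041.
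\bibitem{GL} S. Graf and H. Luschgy. \emph{Foundations of Quantization for Probability Distributions}. Lecture Notes in Mathematics 1730, Springer, 2000.
\bibitem{GLP} S. Graf, H. Luschgy and G. Pag\`es. The local quantization behavior of absolutely continuous probabilities. \emph{Ann. Probab.} 40 (2012), 1795--1828.
\bibitem{HNW} A. Hinrichs, E. Novak and H. Wo\'zniakowski. The curse of dimensionality for monotone and convex functions of many variables. arXiv:1011.3680.
\bibitem{JL} B. Jourdain and J. Lelong. Robust adaptive importance sampling for normal random vectors. \emph{Ann. Appl. Probab.} 19 (2009), 1687--1718.
\bibitem{KNP} C. Katscher, E. Novak and K. Petras. Quadrature formulas for multivariate convex functions. \emph{J. Complexity} 12 (1996), 5--16.
\bibitem{LMP} V. Lemaire, T. Montes and G. Pag\`es. New weak error bounds and expansions for optimal quantization. \emph{J. Comput. Appl. Math.} 371 (2020), 112670.
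\bibitem{LeP} V. Lemaire and G. Pag\`es. Unconstrained recursive importance sampling. \emph{Ann. Appl. Probab.} 20 (2010), 1029--1067.
\bibitem{LuP} H. Luschgy and G. Pag\`es. Functional quantization of Gaussian processes. \emph{J. Funct. Anal.} 196 (2002), 486--531.
\end{thebibliography}
\end{document}
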